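\documentclass[letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks

\title{Random Option-Observation Initiation Sets:\\ A Sharp Exponential Threshold, and How One Blank Step Removes It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Option-Observation Initiation Sets (OOIs) give memory to memoryless policies by restricting which option may follow which. Drawing these restrictions at random has been proposed as a way to handle partial observability without domain knowledge. We determine what this costs. If each succession is allowed with probability $p\ge 1/n$, the number of options needed to represent all $n$-node Finite State Controllers is $\exp\big((1+o(1))(n\ln n-n^2\ln(1-p))\big)$. This is $2^{(1+o(1))n^2}$ at the proposed density $1/2$ and $n^{(1+o(1))n}$ at the best density, whereas $n^2+n$ designed options suffice. Tolerating errors does not remove the exponential cost. At density $1/2$, an agent with $2^{cn^2}$ options fails an $n$-state task after a constant expected number of steps, whatever its policies and termination functions. With independent random weights of any distribution in place of the initiation sets, $2^{\Omega(n)}$ options are needed to add modulo $n$ reliably. One change restores efficiency: if a blank step follows each observation, $O(n^2\log n)$ sparse random options represent every $n$-node controller exactly.
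\end{abstract}

\section{Introduction}

A reinforcement learning agent in a partially observable environment needs memory, and its designer often does not know what should be remembered. Finite State Controllers (FSCs) address this by learning the transitions of an automaton \citep{Meuleau1999}. \citet{Steckelmacher2017} obtain memory from options \citep{Sutton1999} instead. Their Option-Observation Initiation Sets (OOIs) specify which options may follow each other, while every learned policy remains memoryless. They prove that $n^2+n$ options with suitable OOIs represent any $n$-node FSC. They also give each option a random half of the options as predecessors, find that this works on a small task, and present random OOIs as a ``turnkey'' treatment of partial observability. To our knowledge, neither a guarantee nor a limitation has been proved for this proposal.

Random structure has been studied in related models. \citet{Aberdeen2002} train FSCs with random sparse transition graphs, in which each remaining transition has its own parameters. Random neural networks become universal approximators when pruned \citep{Malach2020}, or when only their biases are learned \citep{Williams2025}. The latter result finds a designed network inside a very large random one, and its authors point out that this argument greatly overestimates the sizes needed in their experiments. The size needed by \emph{designed} recurrent networks to simulate automata is polynomial \citep{Minsky1954,Svete2023}.

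One might therefore expect random OOIs to do much better than waiting for a designed structure to appear by chance. In this paper, we show that they do not, by:

\begin{enumerate}
\item Locating the sharp threshold at which $N$ random options of density $p\ge1/n$ represent all $n$-node FSCs, namely $\ln N=(1+o(1))\,T(n,p)$ with
\[
T(n,p)=n\ln n+n^2\ln\frac{1}{1-p}.
\]
The lower bound holds at every density (Theorems \ref{thm:upper} and \ref{thm:lower}). For deterministic FSCs with a fixed number $k$ of observations, the cost at the best density is $n^{k+O(1)}$ (Theorem \ref{thm:alphabet});
\item Proving that exponentially many options are needed even to obtain a modest return (Theorems \ref{thm:tally} to \ref{thm:counter}), and extending the obstruction to random weights of any distribution (Theorem \ref{thm:counter});
\item Showing that sparse random OOIs with one blank step per observation need only $O(n^2\log n)$ options (Theorem \ref{thm:blank}). Neither sparsity nor the blank step suffices alone.
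\end{enumerate}

\noindent
In the lower bounds, the top-level policy, option policies and termination functions are arbitrary stochastic tables, chosen after the initiation sets have been drawn. The bounds thus apply to every learning algorithm and every function approximator.

\subsection{Motivating Example}

A robot moves on a circular track with ten identical stations. At each time-step, its odometer reports how many stations it has advanced, and the robot must announce where it is. An FSC with 10 nodes does this without error, and so do 110 options with designed OOIs.

Suppose now that each succession of options is allowed with probability $1/2$. The top-level policy sees the odometer but not the position. Any option that it selects from one station must therefore be forbidden from the nine others, and a random draw is very unlikely to satisfy so many prohibitions. Equation \ref{eq:dense} below shows that, with $2^{80}$ random options, the probability that an error-free policy exists is at most $2^{-90}$.

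If successions are allowed with probability $1/10$, and the robot may change option once more between two readings, then 16{,}000 random options suffice with probability $0.99$ (Theorem \ref{thm:blank}). The same draw serves every other 10-node controller.

\section{Background}

This section defines FSCs, options with random OOIs, and the partially observable Markov decision processes (POMDPs) used in the lower bounds.

\subsection{Finite State Controllers}

An FSC with nodes $1,\dots,n$ has a successor function $\eta$ and an action function $\psi$. On observation $x$, it moves from node $q$ to node $q'$ with probability $\eta(q,x,q')$, then draws an action from $\psi(q',\cdot)$. The first node is drawn from $\eta(\emptyset,x,\cdot)$. The FSC is deterministic if $\eta$ only takes the values 0 and 1.

\subsection{Options and Wirings}

Let $O=\{1,\dots,N\}$ be the set of options. A \emph{wiring} is a nonnegative matrix $W$ with rows $O\cup\{\emptyset\}$ and columns $O$. An \emph{agent} on $W$ consists of top-level weights $\mu(x,j)\ge0$, termination probabilities $\beta_j(x)$, and option policies $\pi_j(x,\cdot)$.

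On observation $x$, the active option $i$ terminates with probability $\beta_i(x)$. If it does, its successor is $j$ with probability
\begin{equation}
\label{eq:luce}
\frac{W_{ij}\,\mu(x,j)}{\sum_{j'}W_{ij'}\,\mu(x,j')}.
\end{equation}
The first option is drawn in the same way from row $\emptyset$. If the denominator vanishes, option $i$ continues, or option 1 starts if $i=\emptyset$. The active option then emits an action. We write $I_t$ for the option that acts at time $t$. A wiring \emph{represents} an FSC if some agent on it has the same distribution of action sequences as the FSC, for every observation sequence.

A wiring with entries in $\{0,1\}$ is a \emph{mask}, and $W_{ij}=1$ means that $i$ belongs to the initiation set of $j$. Equation \ref{eq:luce} is then the masked policy of \citet{Steckelmacher2017}. As in their experiments, the mask does not depend on the observation.

A \emph{random wiring} has i.i.d.\ entries, whose law may depend on $N$ and on the task. This includes any softmax recurrence on a sampled one-hot state with frozen i.i.d.\ recurrent logits and learned input logits. A \emph{random mask of density $p$} has Bernoulli($p$) entries, with $0<p<1$. Section \ref{sec:fixed} treats initiation sets of exactly $N/2$ options. Throughout, $n,N\ge2$ and
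\[
\Lambda=\ln(N+1)>1 .
\]

\subsection{Tracking Tasks}

A \emph{tracking task} is given by $n$ positions and a set $X$ of permutations of them. At time $t$, the agent observes an independent uniform $x_t\in X$, and the hidden position becomes $q_t=x_t(q_{t-1})$, with $q_0$ fixed. The action is a guess of $q_t$. A correct guess earns 1, and a wrong one ends the episode. We use three instances:
\begin{itemize}
\item Tally$(n)$ has positions $\Z_n$, and each observation adds 0 or 1;
\item Counter$(n)$ has positions $\Z_n$, and each observation adds an element of $\Z_n$;
\item ShellGame$(n)$ has all $n!$ permutations as observations.
\end{itemize}
An agent \emph{solves} a task if it almost surely never errs. A deterministic $n$-node FSC solves every tracking task, so the optimal return is infinite. Our upper bounds on returns also hold with discounting, for which the optimum is $1/(1-\gamma)$.

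\section{Random Option-Observation Initiation Sets}

This section concerns exact representation. We prove matching upper and lower bounds on the number of random options, consider small observation sets, and then show how a blank step removes the exponential cost.

\subsection{Random OOIs Represent Every FSC}

The upper bound is the standard second moment argument for induced subgraphs.

\begin{lemma}
\label{lem:embed}
Let $P$ be a mask on $m$ options, in which every row other than $\emptyset$ has at most $d$ ones. Let $\kappa=p^{-(d+1)}(1-p)^{-(m+1)}$ and $0<\delta<1$. If $N\ge2m^2\kappa/\delta$, then with probability at least $1-\delta$, a random mask of density $p$ coincides with $P$ on some $m$ of its options, row $\emptyset$ included.
\end{lemma}

\begin{proof}
Form $m$ disjoint groups of $g=\lfloor N/m\rfloor\ge m\kappa/\delta$ options, one group per option of $P$. Let $Z$ count the choices of one option per group that reproduce $P$. Two choices that agree in $v$ groups prescribe the same values on their common entries. These are at most $v(d+1)$ ones and $v(m+1)$ zeros. The probability that both choices succeed is thus at most $\kappa^v$ times the product of their probabilities. For two uniform choices, $v$ is binomial with parameters $m$ and $1/g$. Hence $\E Z^2/(\E Z)^2\le(1+\kappa/g)^m\le e^\delta$, and $\Pr(Z>0)\ge e^{-\delta}\ge 1-\delta$.
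\end{proof}

\begin{theorem}
\label{thm:upper}
Fix $\varepsilon>0$. If $p=p(n)\ge1/n$ and $\ln N\ge(1+\varepsilon)T(n,p)$, then with probability tending to 1 as $n\to\infty$, a random mask of density $p$ represents every $n$-node FSC, over all observation and action sets.
\end{theorem}

\begin{proof}
We take for $P$ the mask of \citet[Theorem 1]{Steckelmacher2017}. It has an option $\langle q,q'\rangle$ for each $q\in\{\emptyset,1,\dots,n\}$ and $q'\in\{1,\dots,n\}$. This option may follow the options $\langle\cdot,q\rangle$, or start the episode if $q=\emptyset$. Any FSC is represented by setting $\beta=1$, $\mu(x,\langle q,q'\rangle)=\eta(q,x,q')$ and $\pi_{\langle q,q'\rangle}(x,\cdot)=\psi(q',\cdot)$. Options outside a copy of $P$ receive weight 0. Lemma \ref{lem:embed} applies with $m=n^2+n$, $d=n$ and $\delta=1/n$, and $\ln(2m^2\kappa/\delta)\le(1+o(1))T(n,p)$.
\end{proof}

\subsection{Fewer Random Options Do Not Suffice}
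\label{sec:lower}

An agent need not use a copy of any designed mask. It may spread each node over many options, in uneven numbers, and switch between them at random. This freedom does not improve even the leading constant.

\begin{theorem}
\label{thm:lower}
Fix $0<\varepsilon<1$, and let $p=p(n)$ be any density. If $\ln N\le(1-\varepsilon)T(n,p)$, then with probability tending to 1 as $n\to\infty$, no agent on a random mask of density $p$ solves Counter$(n)$.
\end{theorem}

\begin{proof}
Consider an agent that solves a tracking task. Call an option \emph{used} if it acts with positive probability at some time. The law of the guess at time $t+1$ depends only on $I_t$ and $x_{t+1}$, and a correct guess determines $q_t$. Each used option therefore acts at only one position, which we call its \emph{label}. In Counter$(n)$, every label occurs. On an observation $x\ne0$, a used option of label $q$ must terminate, and every successor of positive weight has label $q+x$.

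For $q\ne q'$, let the \emph{cell} $U_{q,q'}$ be the set of options $j$ such that $\mu(q'-q,j)>0$ and $W_{ij}=1$ for some used $i$ of label $q$. Its members are used and have label $q'$. Every used option $i$, of label $q$, satisfies:
\begin{enumerate}
\item[(a)] row $i$ has a one in each cell $U_{q,q'}$;
\item[(b)] row $i$ is zero on each cell $U_{s,s'}$ with $s\ne q$.
\end{enumerate}
Part (a) holds because $i$ needs a successor. If (b) failed at $j$, observation $s'-s$ would give $j$ the label $q+s'-s\ne s'$. The cells are thus nonempty and pairwise disjoint. We bound the probability that a family with these properties exists. Write $T=T(n,p)$ and $\zeta=\varepsilon/2$.

Suppose first that $T>n^{1+\zeta/4}$. Pick one option in each cell. By (b), each has $(n-1)^2$ prescribed zeros among the picked columns. The probability that such options exist is at most
\begin{equation}
\label{eq:dense}
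\left[N(1-p)^{(n-1)^2}\right]^{n(n-1)}.
\end{equation}
As $n\ln n=o(T)$, the bracket is at most $e^{-(\varepsilon-o(1))T}$, which tends to 0.

Suppose now that $T\le n^{1+\zeta/4}$. Let $\theta$ be the least integer with $p\theta>n^{\zeta-1}$, and call a cell \emph{large} if it has at least $\theta$ members. Let $g=\lceil n^{2-\zeta/2}\rceil$. If $g$ cells are large, pick $\theta$ options in each. By (b), every picked option has at least $(g-n)\theta$ prescribed zeros among the picked columns. There are at most $Nn^2$ ways to choose an option and its cell. For large $n$, this event thus has probability at most
\[
\left[Nn^2\exp\left(-\tfrac12n^{1+\zeta/2}\right)\right]^{g\theta}\longrightarrow0 .
\]

It remains to treat families with fewer than $g$ large cells. Call a label $q$ \emph{good} if at most $n^{1-\zeta/4}$ cells $U_{q,\cdot}$ are large. At most $2n^{1-\zeta/4}$ labels are not good. Keep the cells that are not large and whose two indices are good, and let $V$ be their union. Put $n'=\lceil n-1-3n^{1-\zeta/4}\rceil$. There are more than $n'$ good labels, and each is the first index of at least $n'$ kept cells.

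Every option of $V$ has a good label. By (a), its row has a one in each of at least $n'$ kept cells. For each such cell, this has probability at most $p(\theta-1)\le n^{\zeta-1}$. By (b), the row also has at least $n'^2$ zeros in the other kept cells. These conditions concern disjoint entries. Summing over $v=|V|$ bounds the probability by
\[
\sum_{v\ge1}\left[Nn^2\,n^{-(1-\zeta)n'}(1-p)^{n'^2}\right]^v .
\]
Since $n'=(1-o(1))n$, the bracket is at most $e^{-(\varepsilon/2-o(1))T}$, and the sum tends to 0.
\end{proof}

The threshold is therefore $2^{(1+o(1))n^2}$ at density $1/2$. Its minimum over all densities is $n^{(1+o(1))n}$, attained at $p=1/n$.

\subsection{Each Observation Costs a Factor of About $n$}

We now introduce a counting lemma that applies to arbitrary wirings. For a vector $v\ge0$ indexed by $O$, the \emph{selection} $\sigma_v$ maps row $i$ to the least $j$ that maximizes $W_{ij}v_j$. It is undefined if the maximum is 0.

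Let $A$ be a set of rows and $B$ a set of columns, both with labels in $\{1,\dots,r\}$. A row is \emph{matched} by $v$ if $\sigma_v$ maps it to a column of $B$ with the same label. Let $S(A,B)$ be the largest number of rows matched by a single $v$. Setting $v$ to zero outside $B$ preserves matched rows, so $S(A,B)$ depends only on the entries in $A\times B$.

The next proof uses the cyclical monotonicity argument of optimal transport. The resulting count of selections is familiar from tropical convexity \citep{Develin2004}.

\begin{lemma}
\label{lem:count}
Let $a,b$ be positive integers. Suppose that $A$ has at most $a$ rows of each label and that $|B|\le b$. Assume either that $W$ is a random wiring, or that $W$ is fixed, $a=1$, and a uniform permutation is applied to the row labels. Then $S=S(A,B)$ satisfies, for every integer $s\ge1$,
\[
\Pr(S\ge s)\le\frac{a^s}{s!}\binom{b+s-1}{s}.
\]
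If $b\ge ra$, then $\E e^S\le e^{12\sqrt{ab}}$ and $\E S\le12\sqrt{ab}$.
\end{lemma}

\begin{proof}
We first show that, on a given set of rows where it is defined, a selection is determined by how often it takes each value. Let $\sigma=\sigma_v$ and $\sigma'=\sigma_{v'}$ have the same counts. Multiply the inequalities
\[
W_{i\sigma(i)}v_{\sigma(i)}\ge W_{i\sigma'(i)}v_{\sigma'(i)}
\]
over the rows. All factors are positive, and the factors from $v$ cancel. Hence $\prod_iW_{i\sigma(i)}\ge\prod_iW_{i\sigma'(i)}$. By symmetry the products are equal, so each inequality is an equality. The tie-breaking rule gives $\sigma(i)\le\sigma'(i)$, and symmetry gives $\sigma=\sigma'$.

Pad $A$ so that each label has exactly $a$ rows, using fresh i.i.d.\ rows in the first case and zero rows in the second. This cannot decrease $S$. In the first case the rows are exchangeable. In both cases we may therefore fix the matrix and place its $m=ra$ rows uniformly into $m$ slots, $a$ per label.

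There are at most $\binom ms\binom{b+s-1}{s}$ restrictions of selections that map $s$ rows into $B$. Each matches all its rows with probability at most $a^s/(m(m-1)\cdots(m-s+1))$. This proves the first bound.

If $b\ge ra$, only $s\le b$ matters, and the bound is at most $(2e^2ab/s^2)^s$. This is at most $e^{-2s}$ when $s\ge11\sqrt{ab}$. Thus $\E e^S\le e^{11\sqrt{ab}}+1\le e^{12\sqrt{ab}}$, and Jensen's inequality bounds $\E S$.
\end{proof}

\begin{theorem}
\label{thm:alphabet}
Fix $k\ge2$ and $\varepsilon,\delta\in(0,1)$. Any given deterministic $n$-node FSC with $k$ observations is represented, with probability at least $1-\delta$, by a random mask with $O(n^{k+3})$ options at density $1/n$, or $2^{O(kn)}$ options at density $1/2$.

Conversely, for $n$ a multiple of $k$, there is a tracking task with $n$ positions and $k$ observations such that, with probability tending to 1, no agent on a random wiring with $N\le n^{k-1-\varepsilon}$ solves it.
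\end{theorem}

\begin{proof}
For the first part, we use one option per pair $(q,x)$ of a node and an observation, as in \citet{Minsky1954}. Option $(q',x')$ may follow $(q,x)$ when $\eta(q,x',q')=1$, and likewise for row $\emptyset$. It has weight 1 on observation $x'$ and weight 0 otherwise, acts by $\psi(q',\cdot)$, and always terminates. Apply Lemma \ref{lem:embed} with $m=nk$ and $d=k$.

For the converse, let $r=n/k$ and take positions $(u,o)\in\Z_k\times\Z_r$. Observation $d\in\{1,\dots,k-1\}$ adds $d$ to $u$, and the remaining observation adds 1 to $o$. Suppose that an agent solves this task, and label its used options as in Section \ref{sec:lower}. Every position occurs as a label.

Let $K=1+\log_2N$. By the pigeonhole principle, there are a power of two $M$ and at least $r/K$ values of $o$ that each have between $M$ and $2M$ used options. Let $V$ be the set of these options, and $m=|V|$. Then $m\ge n/K$, and each $o$ has at most $a=\lfloor2mK/r\rfloor$ options in $V$. Let $V_u$ be the part of $V$ with first coordinate $u$, of size $m_u\ge1$, labelled by $o$. For $u\ne u'$, the vector $\mu(u'-u,\cdot)$ matches every row of $V_u$ into $V_{u'}$.

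For a fixed labelled set $V$, these $k(k-1)$ events concern disjoint entries. By Lemma \ref{lem:count}, they all hold with probability at most
\[
\prod_{u\ne u'}\left(\frac{ea}{m_u}\right)^{m_u}2^{m_u+m_{u'}}\le\left(\frac{8ekK}{r}\right)^{(k-1)m},
\]
where we used $\prod_um_u^{m_u}\ge(m/k)^m$. There are at most $\binom Nmn^m\le(eNK)^m$ labelled sets of size $m\ge n/K$. The total probability is at most $\sum_{m\ge1}[eNK(8ek^2K/n)^{k-1}]^m$, which tends to 0.
\end{proof}

\subsection{One Blank Step Makes Sparse OOIs Efficient}

An agent has a \emph{blank step} if, after each action, it receives a fixed symbol $\bot$ and the action it then emits is discarded. The environment may supply this step between informative observations, or the agent may run its own selection loop once more. All policies remain memoryless.

The construction separates options that store a node from options that carry a transition, as designed networks do with state and transition neurons \citep{Rutishauser2009}. Each option then needs only two prescribed ones in the mask.

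\begin{theorem}
\label{thm:blank}
Let $0<\delta<1$ and $N\ge n+16n^2\ln(2n^2/\delta)$. With probability at least $1-\delta$, a random mask of density $1/n$ represents every $n$-node FSC by an agent with a blank step.
\end{theorem}

\begin{proof}
Identify options $1,\dots,n$ with the nodes. For $q\in\{\emptyset,1,\dots,n\}$ and $q'\in\{1,\dots,n\}$, call $j>n$ a \emph{relay} for $(q,q')$ if two conditions hold. Among rows $\emptyset,1,\dots,n$, column $j$ has a single one, in row $q$. Among columns $1,\dots,n$, row $j$ has a single one, in column $q'$.

This has probability $n^{-2}(1-1/n)^{2n-1}\ge1/(16n^2)$, independently for different $j$. By a union bound over at most $2n^2$ pairs, every pair has a relay $j(q,q')$ with probability at least $1-\delta$. Different pairs have different relays.

Let every option always terminate. On observation $x$, give $j(q,q')$ the weight $\eta(q,x,q')$ and let it act by $\psi(q',\cdot)$. On $\bot$, give weight 1 to options $1,\dots,n$. All other weights are 0. From $q$, the agent selects $j(q,q')$ with probability $\eta(q,x,q')$ and acts as node $q'$. The blank step then takes it to option $q'$.
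\end{proof}

\section{Returns on Tracking Tasks}

Theorem \ref{thm:lower} does not exclude agents that err rarely. Such agents can violate its condition (b), by giving unwanted successors tiny weights. This section bounds the expected return directly. After a common reduction, it treats Tally, ShellGame and Counter in turn.

\subsection{Removing the Randomness of the Agent}

Call an agent \emph{scripted} if $I_t$ and the guess at time $t$ are deterministic functions of $(t,I_{t-1},x_t)$, and if for $t\ge2$
\[
I_t=I_{t-1}\qquad\text{or}\qquad I_t=\sigma_{t,x_t}(I_{t-1}),
\]
where each $\sigma_{t,x}$ is a selection. For the analysis, we let the process continue after a wrong guess.

Given $I_t=i$, each value of $x_{t+1}$ makes the next guess correct for exactly one value of $q_t$. Let the \emph{label} $\ell_t(i)$ be a position for which this happens most often. The agent is \emph{aligned} at time $t$ if $\ell_t(I_t)=q_t$.

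\begin{lemma}
\label{lem:script}
Fix a wiring and a tracking task. Suppose that every scripted agent, from any time $t\ge1$ and any $(I_t,q_t)$, is misaligned at one of the next $L$ times with probability at least $\rho$. Then every agent has expected return at most $1+2(L+1)/\rho$.
\end{lemma}

\begin{proof}
Draw independent standard exponential variables $E_{t,j}$ in advance. The selection with $v_j=\mu(x,j)/E_{t,j}$ has the law in Equation \ref{eq:luce}, by the classical exponential race \citep{Yellott1977}. Also draw a termination decision and an action for every time, option and observation. Given these draws, which are independent of the observations, the agent is scripted. It thus suffices to bound the return of scripted agents.

A misaligned scripted agent errs at the next step with probability at least $1/2$. Each block of $L+1$ steps after time 1 therefore contains an error with conditional probability at least $\rho/2$.
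\end{proof}

This reduction also covers parameters that depend on time, so a clock does not circumvent the bounds below.

\begin{lemma}
\label{lem:range}
With probability at least $1-e^{-8\Lambda}$, every selection on a random mask of density $p$ takes at most $\tau=10\Lambda/p$ values on $O$.
\end{lemma}

\begin{proof}
On a mask, $\sigma_v$ picks the first allowed column in the order of decreasing $v_j$, with ties broken by index. Let $s=\lceil8\Lambda/p\rceil+1\le\tau$. Suppose that rows $i_1,\dots,i_s$ select distinct columns $j_1,\dots,j_s$, listed in that order. Then $W_{i_lj_{l'}}=0$ whenever $l'<l$. Such rows and columns exist with probability at most $N^{2s}(1-p)^{s(s-1)/2}\le e^{-2s\Lambda}$.
\end{proof}

We will also use an elementary \emph{rounding fact}. Let $a$ be an integer, and let $g:O\to[0,1]$ have sum at most $a$ on each label. Then $g$ is a convex combination of indicators of sets with at most $a$ options per label, as these indicators are the vertices of the polytope of such functions.

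\subsection{Tally}

Dense masks fail with only two observations, and the blank step does not rescue them.

\begin{theorem}
\label{thm:tally}
If $\Lambda\le pn/240$, then with probability at least $1-1/N$, every agent on a random mask of density $p$ has expected return $O((\Lambda/p)^2)$ on Tally$(n)$, with or without a blank step.
\end{theorem}

\begin{proof}
Assume the conclusion of Lemma \ref{lem:range}, and note that $n\ge24\tau$. With a blank step, let $I_t$ be the option active after that step. The labels and the proof of Lemma \ref{lem:script} are unchanged. In either case, $I_t$ equals $I_{t-1}$ or lies in the range of one of three fixed selections, those for 0, 1 and $\bot$.

Start from any configuration, and let $t$ be $L=\lceil(48\tau)^2\rceil$ steps later. The binomial law of the displacement is unimodal, with maximum at most $1/\sqrt L$. Consider its terms in one residue class modulo $n$. Except for the nearest one on each side of the mode, each term is at most the average of the $n$ consecutive terms that start there and run towards the mode. These windows are disjoint. Each position therefore has probability at most $1/n+2/\sqrt L$.

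Suppose the agent is aligned at times $t-1$ and $t$. If $I_t=I_{t-1}$, then $x_t=\ell_t(I_{t-1})-\ell_{t-1}(I_{t-1})$, an event of probability at most $1/2$. Otherwise $q_t$ belongs to a fixed set of at most $3\tau$ labels, an event of probability at most $3\tau(1/n+2/\sqrt L)\le1/4$. Lemma \ref{lem:script} applies with $\rho=1/4$.
\end{proof}

Together with Theorem \ref{thm:alphabet}, this shows that $N$ random options of density $1/2$ can count reliably modulo $n$ only up to $n=\Theta(\log N)$.

\subsection{ShellGame}

On ShellGame, the term of order $pn^2$ in the threshold is needed just to exceed a constant return. We do not optimize constants.

\begin{theorem}
\label{thm:shell}
There is an absolute constant $c>0$ such that, if $p\ge16/n$ and $\Lambda\le cpn^2$, then with probability at least $1-1/N$, every agent on a random mask of density $p$ has expected return at most 801 on ShellGame$(n)$.
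\end{theorem}

\begin{proof}
Let $a=\lfloor n/1200^2\rfloor$, $m=an$ and $h=\lfloor n/3\rfloor$. As $\Lambda>1$, a small enough $c$ ensures $a\ge1$ and $\Lambda\le pan/64$.

Call an \emph{obstruction} a set $A$ of at most $m$ rows, subsets $A_1,\dots,A_a\subseteq A$ of size at least $m/2$, and disjoint sets $B_1,\dots,B_a$ of $h$ columns each, such that $W$ is zero on every $A_l\times B_l$. An obstruction exists with probability at most
\[
e^{2m\Lambda}\,2^{am}(1-p)^{ahm/2}\le\exp\big(m(2\Lambda+a-pan/8)\big)\le e^{-2m\Lambda}.
\]
Suppose that a scripted agent, started from some configuration at a time we call 0, is aligned at times 1, 2 and 3 with probability above $0.99$. We construct an obstruction. The theorem then follows from Lemma \ref{lem:script} with $L=3$ and $\rho=0.01$.

Say that $i$ is \emph{routed} by $x$ at time $t$ if $\sigma_{t,x}(i)$ is defined and has label $x(\ell_{t-1}(i))$ under $\ell_t$. Let $f$ be a measure on options with mass at most $1/n$ on each label of $\ell_{t-1}$, and let $|B|\le m$. The rounding fact applied to $nf$, and the second case of Lemma \ref{lem:count}, give
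\begin{equation}
\label{eq:spread}
\E_x\,f\{i:\ i\text{ is routed by }x\text{ into }B\}\le\frac{12\sqrt m}{n}\le0.01 .
\end{equation}

Let $f_t(i)$ be the probability that $I_t=i$ and the agent is aligned at time $t$. For $t\ge1$, $q_t$ is uniform, so $f_t$ has mass at most $1/n$ on each label. Being aligned at two consecutive times without changing option has probability at most $1/n\le0.01$.

The set $H=\{i:f_2(i)>1/m\}$ has at most $m$ elements. An agent that is aligned in $H$ at time 2 was misaligned at time 1, or kept its option while aligned, or was routed into $H$. By Equation \ref{eq:spread} applied to $f_1$, we get $f_2(H)\le0.03$. Hence, with probability at least $0.95$, the agent is aligned outside $H$ at time 2 and is routed at time 3.

Apply the rounding fact to $mf_2$ restricted to the complement of $H$. We obtain a set $A$, with at most $a$ options per label of $\ell_2$, of which at least $0.95m$ are routed at time 3 on average over $x$.

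We now build the $B_l$ in turn. Let $B$ be the union of those already built, so that $|B|\le m$. Apply Equation \ref{eq:spread} to $f=\mathbf 1_A/m$. Some $x$ routes at least $0.94m$ rows of $A$ to columns outside $B$. Each column receives at most $a$ of these rows, as they must share a label. There are thus more than $h$ such columns. Let $B_l$ be the first $h$ of them in the order that defines $\sigma_{3,x}$. They receive at most $m/3$ of the routed rows. The others, at least $m/2$ in number, select later columns and are therefore zero on $B_l$. They form $A_l$.
\end{proof}

\subsection{Counter}

The last bound holds for all densities, and for all laws of the weights.

\begin{theorem}
\label{thm:counter}
There are absolute constants $c,C>0$ such that, if $\Lambda\le cn$, then with probability at least $1-1/N$, every agent on a random wiring has expected return at most
\[
C\Lambda\exp\left(C(\Lambda/n)^{1/3}D\right)
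\]
on Counter$(n)$, with $D=\Lambda$. On a random mask of any density, the bound also holds with $D=\ln n$.
\end{theorem}

Whatever the law of the weights, the return is thus $O(\log N)$ for $N\le\exp(n^{1/4})$, and $e^{\Omega(n)}$ options are needed to make it arbitrarily large. For masks, the return is $O(\log N)$ up to $N=\exp(n/\ln^3n)$. After decreasing $c$, it stays below $n^2$ whenever $\Lambda\le cn$.

The proof shows that an aligned agent must keep spreading over more options, until it runs out of them. An \emph{$a$-pair} consists of a set $A$ of rows and a set $B$ of columns, both labelled by $\Z_n$, with at most $a$ rows and $2a$ columns per label. Given one selection $\sigma_x$ for each $x\in\Z_n$, count the pairs $(i,x)\in A\times\Z_n$ such that $\sigma_x(i)$ lies in $B$ and has the label of $i$ plus $x$. Let $F(A,B)$ be the largest possible count.

\begin{lemma}
\label{lem:expand}
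Let $\lambda=\Lambda/n\le1$. With probability at least $1-4e^{-2n\Lambda}$, a random wiring satisfies $F(A,B)\le\phi_a\,an^2$ for every integer $a\ge1$ and every $a$-pair, where $\phi_a=124\lambda^{1/3}$. For a mask of density $p$, whenever $y_a=\ln\frac1{2ap}\ge1$, we may take
\[
\phi_a=\min\left\{124\lambda^{1/3},\ \frac{2e^{-y_a/2}+14\lambda}{y_a}\right\}.
\]
\end{lemma}

\begin{proof}
There are at most $e^{3an\Lambda}$ $a$-pairs. For each, we exclude at most two events of probability at most $e^{-7an\Lambda}$. A union bound over pairs and over $a$ then gives the stated probability.

Let $r=\lceil\lambda^{-2/3}\rceil$. Then $r\le2\lambda^{-2/3}$, and $r\le n$ because $\lambda\ge1/n$. Fix $\lfloor n/r\rfloor$ disjoint intervals of $r$ consecutive labels. Each ordered pair of intervals defines a block: the rows of $A$ labelled in the first, and the columns of $B$ labelled in the second. Relabel these by their positions in their intervals, and let $Y(A,B)$ be the sum of $S$ over all blocks. The blocks are independent. Lemma \ref{lem:count} with $b=2ra$ and Markov's inequality give
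\begin{equation}
\label{eq:blocks}
Y(A,B)\le17a\sqrt r\,(n/r)^2+7an\Lambda,
\end{equation}
except with probability $e^{-7an\Lambda}$.

Assume Equation \ref{eq:blocks} for all $a$-pairs. Fix one, with selections that attain $F(A,B)$. Shift its row labels and its column labels by two independent uniform elements of $\Z_n$, which gives another $a$-pair. For a counted pair $(i,x)$, the shifted labels of $i$ and $\sigma_x(i)$ occupy equal positions in two intervals with probability $\lfloor n/r\rfloor^2r/n^2\ge1/(4r)$. Within one block, all such pairs have the same $x$, so their number is at most the value of $S$ on that block. Averaging over the shifts,
\[
F(A,B)\le4r\left(17an^2r^{-3/2}+7an^2\lambda\right)\le124\lambda^{1/3}an^2 .
\]

On a mask, different counted pairs use different nonzero entries of $A\times B$. The number $Z$ of such entries satisfies
\[
\E e^{y_aZ/2}\le\exp\left(2a^2n^2pe^{y_a/2}\right)=\exp\left(an^2e^{-y_a/2}\right).
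\]
Hence $F(A,B)\le Z\le\frac2{y_a}(an^2e^{-y_a/2}+7an\Lambda)$, except with probability $e^{-7an\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Assume the conclusion of Lemma \ref{lem:expand}, and for masks that of Lemma \ref{lem:range}. Put $\epsilon_a=1/n+2\phi_a\le249\lambda^{1/3}$, and take $c\le1/3$ small enough that $\epsilon_a\le1/4$.

Start a scripted agent from any configuration, at a time we call 0. Let $G_1$ be the event that it is aligned at time 1. If $\Pr(G_1)\le3/4$, it is already misaligned with probability at least $1/4$. Otherwise, we build events $G_1\supseteq G_2\supseteq\cdots$ such that $G_t$ depends only on $x_1,\dots,x_t$ and implies alignment at time $t$. With $a=2^{t-1}$, the law $f_t$ of $I_t$ given $G_t$ will satisfy
\begin{equation}
\label{eq:invariant}
f_t(i)\le\frac2{an}\ \text{ for every option},\qquad f_t\big(\ell_t^{-1}(q)\big)\le\frac2n\ \text{ for every label}.
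\end{equation}
This holds for $t=1$, because $q_1$ is uniform.

Given $G_t$, let $f'(j)$ be the probability of being aligned at time $t+1$ with $I_{t+1}=j$. It has mass at most $1/n$ on each label. Every set $B$ with at most $2a$ options per label of $\ell_{t+1}$ satisfies
\begin{equation}
\label{eq:heavy}
f'(B)\le\frac1n+\frac{2}{an^2}\,\phi_a\,an^2=\epsilon_a .
\end{equation}
The first term covers the case $I_{t+1}=I_t$, in which only one observation preserves alignment. The second follows from the rounding fact applied to $anf_t/2$, and Lemma \ref{lem:expand}.

Let $u_t$ be the probability of misalignment at time $t+1$, given $G_t$. If $u_t\ge1/4$, we stop. Otherwise, let $B=\{j:f'(j)>1/(2an)\}$, which has at most $2a$ options per label. Let $G_{t+1}$ be the part of $G_t$ on which the agent is aligned at time $t+1$ and $I_{t+1}\notin B$. Its conditional probability is $1-u_t-f'(B)\ge1/2$. Equation \ref{eq:invariant} therefore holds at time $t+1$, with $2a$ in place of $a$.

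As $f_t$ sums to 1, Equation \ref{eq:invariant} forces $a\le N$. The construction thus stops at some $L\le1+\log_2N\le3\Lambda$. Let $z_t$ be the probability, given $G_t$, of a misalignment at one of the times $t+1,\dots,L+1$. Then $z_L\ge1/4$, and for $t<L$,
\[
z_t\ge u_t+(1-u_t-\epsilon_a)z_{t+1}\ge(1-\epsilon_a)z_{t+1}.
\]
A misalignment occurs within $L+1$ steps with probability at least
\[
z_1\ge\tfrac14e^{-2\Sigma},\qquad\Sigma=\sum_{t<L}\epsilon_{2^{t-1}} .
\]
For any wiring, $\Sigma=O(\lambda^{1/3}\Lambda)$, and Lemma \ref{lem:script} gives the bound with $D=\Lambda$.

For a mask, the $n$ selections used at one time take at most $n\tau$ values in total. If $2a\ge n\tau$, the argument for Equation \ref{eq:heavy} applies to the set of all these values, and bounds the whole mass of $f'$ by $\epsilon_a\le1/4$. The construction then stops. Every term of $\Sigma$ thus has $a<5n\Lambda/p$.

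The terms with $y_a<1$ also have $a>1/(2ep)$. There are $O(\ln n)$ of them, and they contribute $O(\lambda^{1/3}\ln n)$. The other terms are at most $3\Lambda\le n$ in number, and their values $y_a\ge1$ are spaced by $\ln2$. By the second bound of Lemma \ref{lem:expand}, they contribute $O(1+\lambda\ln n)$. Hence $\Sigma=O(1+\lambda^{1/3}\ln n)$, and Lemma \ref{lem:script} gives the bound with $D=\ln n$.
\end{proof}

Theorems \ref{thm:shell} and \ref{thm:counter} show that, at every density, a return above $n^2$ on both tasks requires $\ln N=\Omega(n+pn^2)$. For $(\ln n)/n\le p\le1/2$, this matches Theorem \ref{thm:upper} up to a constant factor.

\subsection{Initiation Sets of Fixed Size}
\label{sec:fixed}

\citet{Steckelmacher2017} give each option exactly $N/2$ random predecessors. This is a random mask of density $1/2$ in which each column, outside row $\emptyset$, is conditioned on an event of probability at least $1/(N+1)$. The probability of an event that depends on $b$ columns thus grows by a factor of at most $e^{b\Lambda}$. The union bounds in Lemma \ref{lem:range}, Theorem \ref{thm:shell} and Lemma \ref{lem:expand} absorb this factor, with $b$ at most $s$, $m$ and $2an$ respectively. Theorems \ref{thm:tally} to \ref{thm:counter} therefore hold for this distribution as stated.

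For the upper bound, keep the first $N'=\lfloor N^{1/4}\rfloor$ options. Coupling sampling with and without replacement, column by column, shows that their mask is within total variation distance $N'^3/N$ of a mask with independent entries. Theorem \ref{thm:upper} applies to it. The original recipe thus needs $2^{\Theta(n^2)}$ options, both to represent all $n$-node FSCs and to exceed a constant return on ShellGame$(n)$.

\section{Conclusion and Future Work}

Random OOIs are as expressive as FSCs, but only with exponentially many options. For exact representation, finding a designed mask inside the random one is optimal up to the leading constant of the exponent. An exponential cost remains for agents that may err, and for i.i.d.\ weights of any law. This is consistent with the success reported by \citet{Steckelmacher2017}, whose experiment with random OOIs concerns a task that two designed options solve.

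Two efficient choices need no knowledge of the task beyond a bound on $n$. One is the designed mask of that paper, which does not depend on the controller. The other is a random mask of density $1/n$ with a blank step.

Two questions remain. For agents that may err, at the best density, our bounds on $\ln N$ are $\Omega(n)$ and $O(n\log n)$, and we do not know which is tight. Our positive results also concern representation only. Whether policy gradient finds the relays of Theorem \ref{thm:blank} by itself is open.

\begin{thebibliography}{99}
\small

\bibitem[Aberdeen and Baxter(2002)]{Aberdeen2002}
D. Aberdeen and J. Baxter. Scaling internal-state policy-gradient methods for POMDPs. In \emph{ICML}, 2002.

\bibitem[Develin and Sturmfels(2004)]{Develin2004}
M. Develin and B. Sturmfels. Tropical convexity. \emph{Documenta Mathematica}, 9:1--27, 2004.

\bibitem[Malach et al.(2020)]{Malach2020}
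E. Malach, G. Yehudai, S. Shalev-Shwartz, and O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. In \emph{ICML}, 2020.

\bibitem[Meuleau et al.(1999)]{Meuleau1999}
N. Meuleau, L. Peshkin, K.-E. Kim, and L. P. Kaelbling. Learning finite-state controllers for partially observable environments. In \emph{UAI}, 1999.

\bibitem[Minsky(1954)]{Minsky1954}
M. Minsky. \emph{Theory of Neural-Analog Reinforcement Systems and Its Application to the Brain-Model Problem}. PhD thesis, Princeton University, 1954.

\bibitem[Rutishauser and Douglas(2009)]{Rutishauser2009}
U. Rutishauser and R. J. Douglas. State-dependent computation using coupled recurrent networks. \emph{Neural Computation}, 21(2), 2009.

\bibitem[Steckelmacher et al.(2017)]{Steckelmacher2017}
D. Steckelmacher, D. M. Roijers, A. Harutyunyan, P. Vrancx, H. Plisnier, and A. Now\'e. Reinforcement learning in POMDPs with memoryless options and option-observation initiation sets. arXiv:1708.06551, 2017.

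\bibitem[Sutton et al.(1999)]{Sutton1999}
R. S. Sutton, D. Precup, and S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. \emph{Artificial Intelligence}, 112:181--211, 1999.

\bibitem[Svete and Cotterell(2023)]{Svete2023}
A. Svete and R. Cotterell. Recurrent neural language models as probabilistic finite-state automata. In \emph{EMNLP}, 2023. arXiv:2310.05161.

\bibitem[Williams et al.(2025)]{Williams2025}
E. Williams, A. Payeur, A. H.-W. Ryoo, T. Jiralerspong, M. G. Perich, L. Mazzucato, and G. Lajoie. Expressivity of neural networks with random weights and learned biases. In \emph{ICLR}, 2025. arXiv:2407.00957.

\bibitem[Yellott(1977)]{Yellott1977}
J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{Journal of Mathematical Psychology}, 15(2):109--144, 1977.

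\end{thebibliography}

\end{document}
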